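# Merge or Swap: Which Tasks a Self-Taught Reasoner Can Bootstrap at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-taught reasoner (STaR) retrains a model on those of its own chains of thought that reach the right answer. Chang et al. (2024) proved that beating chance at each step suffices to recover the correct reasoning, provided the model's errors are uniform. We allow arbitrary errors and show that the required competence then depends on the task. For tasks given by strongly connected aperiodic finite automata, there are exactly two cases. If any two states can be merged or swapped, a constant per-step loss suffices at every chain length. Each iteration then lowers the log-loss on the true reasoning steps, which training never observes. For every other task, the threshold at length $N$ is $\Theta(1/N)$. Above it, a model can keep reasoning incorrectly forever, even if 99% of its training questions have a single step. We also determine when convergence is polynomially or exponentially fast, and extend the results to finite samples and policy-gradient flows.

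## 1 Introduction

STaR (Zelikman et al., 2022) learns chain-of-thought (CoT) reasoning from final answers. Mistakes can cancel, so its training data contain wrong steps. On long problems, almost every accepted chain may contain one. It is therefore not clear when retraining removes these steps.

Chang et al. (2024) studied this question in a Markov model called RL-STaR. They proved policy improvement, convergence, and the disappearance of wrong steps for models that beat chance at each step. Their competence condition does not tighten as chains grow. However, they assume that correct steps are bijections and that all wrong successors are equally likely. Under these assumptions, tasks of the same size behave identically.

We ask which tasks retain a horizon-free guarantee when errors are arbitrary. The answer does not follow computational difficulty. Addition modulo 3 has no such guarantee, but gains one if a negation instruction is included. Tracking one object through random shuffles has one, while tracking two labeled objects does not.

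### 1.1 Our Contributions

1. **Conditions on the task: *when is a fixed per-step competence enough at every horizon?*** Exactly when any two states can be merged or swapped. Otherwise the threshold is $\Theta(1/N)$, and no intermediate order occurs (Theorem 4.3).
2. **Improvement of the reasoning: *do answer labels act as step labels?*** For merge-or-swap tasks, below a constant threshold, the supervised loss on the true steps falls at every iteration. This holds for every distribution of lengths.
3. **Persistence of wrong steps: *do easy questions rescue the other tasks?*** Not in general. We construct a barrier that training never crosses, even when most questions are short.
4. **Convergence speed: *when is bootstrapping efficient?*** A second combinatorial condition separates linear from exponential dependence on the horizon (Theorem 4.5).

## 2 Related Works

### 2.1 Theories of Learning from Final Answers

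STaR is a form of expectation–maximization (Dempster et al., 1977; Singh et al., 2024). Besides Chang et al. (2024), the closest work is Barzilai et al. (2026). They prove convergence assuming that correct steps have an advantage throughout a region of policy space, and they exhibit failure from a poor base model. We derive an averaged advantage from the structure of the task and identify every task for which it holds at all horizons. Our failures occur at per-step accuracy tending to one.

Ran-Milo et al. (2026) show that simple examples enable outcome-based learning of graph traversal. Huang et al. (2026) use Fourier analysis on groups to study mixed-length training when the atomic operations are already exact. In our setting the operations are themselves faulty. Jia et al. (2025) compare outcome and process supervision statistically, whereas we study training dynamics.

### 2.2 Automata and Noisy Compositions

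Finite automata are a standard model of multi-step reasoning (Liu et al., 2023; Merrill et al., 2024). Allchin (2026) studies permutation structure experimentally as a warning sign for reinforcement learning.

Our proofs borrow three ideas. The group attached to the words of minimum rank is classical in semigroup theory (see Steinberg, 2016). Splitting a noisy random composition into one perturbed eigenvalue per representation comes from randomized benchmarking (Wallman, 2018; Merkel et al., 2021; Helsen et al., 2022). Relative entropy is a standard Lyapunov function for replicator dynamics (Hofbauer and Sigmund, 1998).

## 3 Theoretical Framework

### 3.1 Problem Formulation

**Tasks.** A task consists of a finite state set $X$ and a finite instruction set $\mathcal A$ with a full-support distribution $\mu$. Each instruction acts as a map $x\mapsto xa$, not necessarily invertible. Words act from left to right.

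A question of length $N$ consists of a uniform state $x_0$ and independent instructions $a_1,\dots,a_N\sim\mu$. Its true steps are $x_n=x_{n-1}a_n$, and its answer is $x_N$. A *curriculum* is a finitely supported distribution of $N\ge1$, with mean $\bar N$ and maximum $N_{\max}$.

**Models.** A *library* provides finitely many *tactics* for each pair $(y,a)$. Tactic $b$ draws the next state from a fixed distribution $R(\cdot\mid y,a,b)$. The exact tactic $\star$ returns $ya$, and every other tactic errs with positive probability. The *tabular* library has one deterministic tactic for each next state.

A policy $\theta$ starts at $s_0=x_0$, draws $b_n\sim\theta(\cdot\mid s_{n-1},a_n)$, and uses $b_n$ to produce $s_n$. The reward is $r=\mathbb I\{s_N=x_N\}$. We write $J_N$ for its mean at length $N$, and $J=\mathbb E J_N$.

**RL-STaR.** Each iteration generates rollouts, keeps those with $r=1$, and refits $\theta$ by maximum likelihood. With exact fitting,

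$$
\theta_{t+1}(b\mid y,a)\ \propto\ \mathbb E_{\theta_t}\Big[r\sum_{n=1}^N\mathbb I\{(s_{n-1},a_n,b_n)=(y,a,b)\}\Big].\tag{1}
$$

A row with zero total count is left unchanged.

### 3.2 Settings of Our Theoretical Analysis

We keep the Markov assumption of Chang et al. and likewise omit rationalization. One policy is shared by all positions. Competence is measured by the *process loss*

$$
\mathcal L(\theta)=\frac1{\bar N}\,\mathbb E\sum_{n=1}^N\log\frac1{\theta(\star\mid x_{n-1},a_n)}.
$$

This is the loss that supervised training on correct chains would minimize.

## 4 Theoretical Results

### 4.1 Notations

Let $m$ be the minimum of $|Xu|$ over words $u$. A set $Xu$ of size $m$ is a *minimal image*. Let $\pi(\cdot)$ be the stationary distribution of the true states.

Positive constants $c,C,\varepsilon_0$ depend only on $X$ and the distribution of the map $x\mapsto xa$. Constants $c',C'$ may also depend on $\mathcal A$, $\mu$ and the library. None of them depends on the curriculum.

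### 4.2 Standing Assumption and the Merge-or-Swap Property

**Assumption 4.1.** Every state is reachable from every other, and some two words whose lengths differ by one act identically.

The second condition rules out periodicity. It holds, for example, if some instruction does nothing.

**Definition 4.2.** A task is *merge-or-swap* if for all $x,y\in X$ there is a word $u$ such that $xu$ and $yu$ are equal or are exchanged by some word.

| Task | Merge-or-swap? |
|---|---|
| Any automaton with a reset word | Yes |
| Parity or bitwise XOR | Yes |
| Addition modulo $k\ge3$ | No |
| Addition and negation modulo $k$ | Yes |
| Position of one object under $S_n$ | Yes |
| Positions of two labeled objects under $S_n$, $n\ge3$ | No |
| Word problem of a group with an element of order at least 3 | No |

### 4.3 A Toy Example

Consider addition modulo 3 at length $N$, with a model that overshoots by one with probability $\sigma/N$ at each step. Its answer is right when the number of overshoots is divisible by 3. As $N\to\infty$, its accuracy tends to

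$$
q(\sigma)=\tfrac13+\tfrac23e^{-3\sigma/2}\cos(\sqrt3\,\sigma/2).
$$

One iteration replaces $\sigma$ by the mean number of overshoots in accepted chains, which tends to $\sigma(1+q'(\sigma)/q(\sigma))$. We have $q'>0$ for $\sigma$ between about $2.42$ and $6.05$. A model that averages three mistakes on a very long chain is therefore taught to make more.

Negation instructions reverse the accumulated offset at random times, which removes the drift behind this oscillation. The main theorem shows that such drift is the only obstruction to a horizon-free guarantee.

### 4.4 Main Theorem

Fix $\gamma\in(0,1]$ and $N_0\ge1$. A *two-scale curriculum* puts mass $\gamma$ on length $N$ and the rest on lengths at most $N_0$. The case $\gamma=1$ is training at a single length.

**Theorem 4.3 (Classification of Tasks).** Let Assumption 4.1 hold.

**(a)** If the task is merge-or-swap, there is $\varepsilon_0>0$ with the following property. For every curriculum, every library, and every $\theta_0$ with $\mathcal L(\theta_0)\le\varepsilon_0$, the loss $\mathcal L(\theta_t)$ decreases monotonically to zero.

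**(b)** Otherwise $m\ge3$, and there is a library with two tactics $\star,\flat$ that behaves as follows. Put

$$
\sigma(\theta)=N\sum_{y,a}\pi(y)\mu(a)\,\theta(\flat\mid y,a).
$$

For every $\zeta>0$ there is $\sigma_0>0$ such that, for all $\gamma,N_0$ and all sufficiently large $N$, training on a two-scale curriculum satisfies

$$
\sigma(\theta_0)\ge\sigma_0\quad\Longrightarrow\quad\sigma(\theta_t)\ge\sigma_0\ \text{ for all }t.
$$

In that case, at every iteration, a length-$N$ rollout is free of wrong steps with probability at most $\zeta$. If also $\sigma(\theta_0)\le2\sigma_0$, then $|J_N(\theta_t)-1/m|\le\zeta$ for all $t$.

**(c)** For every task, the conclusion of (a) holds whenever $\mathcal L(\theta_0)\le c/N_{\max}$.

*Proof.* See Appendices A.3–A.5. ∎

The policy $\theta(\flat\mid\cdot)=\sigma_0/N$ has loss $O(1/N)$. Thus the largest loss that guarantees convergence for every library is $\Theta(1)$ or larger for merge-or-swap tasks, and $\Theta(1/N)$ for all others. Any task can be moved into the first class by adding a reset instruction with any positive frequency.

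Part (a) does more than sharpen a model's preferred steps. Many instructions may be different phrasings of the same map, and $\varepsilon_0$ does not depend on their number. The initial model may be confidently wrong on rare phrasings, and training still corrects it.

The tactic $\flat$ is randomized. For the tabular library we prove the following.

**Theorem 4.4 (Tabular Models).** Use the tabular library and a two-scale curriculum with $N$ sufficiently large.

**(a)** If the task is not merge-or-swap, there is a nonempty open set of policies of loss $O(1/N)$ on which one iteration lowers the probability of every correct step.

**(b)** Let $X$ be a finite group, with instructions acting by right multiplication. Suppose it has an element of order $k\ge3$, and fix $\zeta>0$. There is a nonempty open set of policies of loss $O(1/N)$ from which $|J_N(\theta_t)-1/k|\le\zeta$ for all $t$.

*Proof.* See Appendix A.6. ∎

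Hence tabular RL-STaR has a horizon-free convergence guarantee on a group word problem exactly when the group is $\mathbb Z_2^d$.

To describe the speed, call a wrong step from $(y,a)$ to $z\ne ya$ *silent* if $z\in F'a$ for every minimal image $F'$ containing $y$. In a permutation task all wrong steps are silent. In a task with a reset word, none is.

**Theorem 4.5 (Convergence Speed).** Under the hypotheses of Theorem 4.3(a),

$$
\mathcal L(\theta_t)\le\mathcal L(\theta_0)e^{-c't/\Lambda},\qquad
\Lambda=\begin{cases}\bar N&\text{if no wrong step is silent},\\[2pt]
\bar N\big/\min\{1,\mathbb E[Ne^{-CN\mathcal L(\theta_0)}]\}&\text{otherwise.}\end{cases}
$$

If some wrong step is silent and all questions have length $N$, exponential time is necessary. For each small $\varepsilon>0$, some tabular policy of loss at most $2\varepsilon$ needs at least $ce^{cN\varepsilon}$ iterations to halve its error probability.

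*Proof.* See Appendix A.3. ∎

A two-scale curriculum with $\gamma<1$ has $\Lambda=O(N)$. On such curricula, the classification separates convergence on a linear time scale from permanent failure.

**Corollary 4.6 (Policy Improvement and Vanishing of Wrong Steps).** Under the hypotheses of Theorem 4.3(a), $J(\theta_t)$ increases to 1. At any test length $n$, a rollout contains a wrong step with probability at most $Cn\mathcal L(\theta_0)e^{-c't/\Lambda}$.

**Corollary 4.7 (Finite Samples).** Under the same hypotheses, let $0<\varepsilon\le\mathcal L(\theta_0)$ and $\delta\in(0,1)$. Replace the expectation in (1) by an average over

$$
L\ge C'(N_{\max}/\bar N)(\Lambda/\varepsilon)^2\log(2T/\delta)
$$

fresh rollouts. With probability at least $1-\delta$, we have $\mathcal L(\theta_t)\le\varepsilon+\mathcal L(\theta_0)e^{-c't/\Lambda}$ for all $t\le T$.

*Proofs.* See Appendix A.7. ∎

### 4.5 Comparison with Policy-Gradient Methods

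The classification also applies to policy gradients. Let $\mathrm{Adv}(y,a,b)$ be the mean reward following a use of $b$ at $(y,a)$, minus the mean reward following a visit to $(y,a)$.

**Corollary 4.8.** Theorem 4.3(a) holds for the natural policy-gradient flow $\dot\theta(b\mid y,a)=\theta(b\mid y,a)\mathrm{Adv}(y,a,b)$. In Theorem 4.3(b), no flow that moves each row toward its tactic of higher advantage can leave $\{\sigma\ge\sigma_0\}$. This includes the softmax and natural policy-gradient flows.

*Proof.* See Appendix A.7. ∎

## 5 Limitations and Possible Extensions

**Size of the threshold.** We determine its order in $N$ for a fixed task. The constant $\varepsilon_0$ may be small, and we do not track its dependence on $|X|$.

**Tabular models.** For the tabular library alone, we classify monotone convergence for all tasks, and convergence for group word problems. On other tasks, a tabular model might recover after its loss has risen.

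**Scope.** Policies are Markov, instructions are independent, and the reward checks the whole final state. The negative results concern exact updates. Longer context windows and coarser rewards remain open.

## 6 Conclusion

With arbitrary errors, the competence needed for self-taught reasoning is governed by the task. If states can be merged or swapped, final answers improve the intermediate steps from a fixed level of competence at every horizon. Otherwise, convergence is guaranteed only for models that make a bounded expected number of mistakes per chain.

## A Appendix

### A.1 Additional Notation

The letter $g$ denotes a map induced by an instruction. An *error* is a triple $i=(y,g,z)$ with $z\ne yg$, and $i^\star=(y,g,yg)$ is its correction. The error vector of a policy is

$$
\eta_i=\sum_{a\text{ acting as }g}\mu(a)\sum_b\theta(b\mid y,a)R(z\mid y,a,b).
$$

We write $|\eta|$ for its $\ell_1$ norm, $\eta_I$ for its restriction to a set $I$, and $\partial_i=\partial/\partial\eta_i$. Let $S$ be the set of silent errors and $U$ the set of all other errors. Operator norms are induced by the supremum norm.

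We use the following standard fact, obtained by integrating the resolvent around fixed circles (Kato, 1976, Chapter II).

**Perturbation fact.** Let a matrix $T_\eta$ depend affinely on a complex vector $\eta$, and suppose $T_0^k\to\Pi$. On a ball around 0 there are projections $\Pi_\eta$, analytic in $\eta$ and commuting with $T_\eta$, such that $\Pi_0=\Pi$ and

$$
\|T_\eta^k(I-\Pi_\eta)\|\le C\vartheta^k
$$

for a fixed $\vartheta<1$. If $\Pi$ has rank one, then $T_\eta\Pi_\eta=\lambda(\eta)\Pi_\eta$, where $\lambda$ is analytic and $\lambda(0)=1$.

### A.2 Propositions for Proving the Main Theorem

Fix a minimal image $F=Xu_0$ and a point $o\in F$. By minimality, every word is injective on $F$. A *frame* is a map $\xi:F\to X$ obtained by restricting a word. We write $\xi u$ for $\xi$ followed by $u$. The images of frames are exactly the minimal images. Let $\Omega$ be the set of frames and $H$ the set of frames with image $F$.

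**Proposition A.1 (Frames).**

1. $H$ is a transitive permutation group on $F$.
2. The chain $\xi\mapsto\xi a$, $a\sim\mu$, is irreducible and aperiodic on $\Omega$.
3. The task is merge-or-swap if and only if any two points of $F$ are exchanged by an element of $H$, that is, $H$ is generously transitive.

*Proof.* (1) $H$ is a finite set of permutations closed under composition, so it is a group. Given $f,f'\in F$, choose $f''\in F$ with $f''u_0=f'$ and a word $u$ with $fu=f''$. The restriction of $uu_0$ lies in $H$ and sends $f$ to $f'$.

(2) From $\xi$ we can reach $\xi u_0\in H$, then the identity, and then any frame. The two words in Assumption 4.1 give return paths of consecutive lengths.

(3) If $H$ exchanges all pairs, take $u=u_0$ in Definition 4.2. Conversely, distinct $x,y\in F$ cannot be merged, so some word $v$ exchanges $xu$ and $yu$ for some $u$. Let $h,h'\in H$ be the restrictions of $uu_0$ and $uvu_0$. Then $h^{-1}h'$ exchanges $x$ and $y$. ∎

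**The lifted chain.** Draw $\xi_0$ uniformly among the frames with $\xi_0(o)=x_0$, and put $\xi_n=\xi_{n-1}a_n$. Then $x_n=\xi_n(o)$. The law of $\xi_0$ has full support, so it dominates a positive multiple of the stationary law $\varpi$ on $\Omega$. Hence there is $p>0$ with

$$
\Pr[\xi_n=\xi]\ge p\quad\text{and}\quad\Pr[x_n=y]\ge p\qquad\text{for all }n,\xi,y.
$$

If $y=\xi(f)$, we call $f$ the *label* of $(\xi,y)$. For $\varphi\in\mathbb C^F$, define $\hat\varphi(\xi,y)$ to be $\varphi$ of the label, or 0 if there is no label. The reward is $\hat1_o(\xi_N,s_N)$, where $1_o$ is the indicator of $o$.

For any triple $i=(y,g,z)$, correct or not, define

$$
D_i\psi(\xi,y')=\mathbb I\{y'=y\}\,\psi(\xi g,z).
$$

The chain $(\xi_n,s_n)$ has transition operator $T_\eta=T_0+\sum_i\eta_i(D_i-D_{i^\star})$. Let $\nu$ be its initial law. Then $J_N=\nu T_\eta^N\hat1_o$. Define

$$
Q_N(i)=\sum_{n=1}^N\nu\,T_\eta^{n-1}D_i\,T_\eta^{N-n}\hat1_o,\qquad Q=\mathbb E\,Q_N.
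$$

For any policy, $0\le Q_N\le N$. The product rule gives $\partial_iJ_N=Q_N(i)-Q_N(i^\star)$.

Under $T_0$, a label never changes once it exists, and it exists after $u_0$ has been read. By Proposition A.1, the recurrent classes are therefore the sets with a given label, and they are aperiodic. Thus $T_0^k\to\Pi$, where

$$
\Pi\psi=\sum_{f\in F}\chi_f\sum_{\xi}\varpi(\xi)\,\psi(\xi,\xi(f))\tag{2}
$$

and $\chi_f(\xi,y)$ is the probability that the eventual label is $f$.

The group $H$ acts by $(h\psi)(\xi,y)=\psi(\xi\circ h,y)$. This action commutes with $T_\eta$, $D_i$ and $\Pi$. The map $\varphi\mapsto\hat\varphi$ is equivariant, and $\varphi\mapsto\Pi\hat\varphi=\sum_f\varphi(f)\chi_f$ identifies the permutation representation $\mathbb C^F$ with the range of $\Pi$.

Finally, let $\omega(y)=\bar N^{-1}\mathbb E\sum_{n\le N}\mathbb I\{x_{n-1}=y\}\in[p,1]$. Then

$$
\mathcal L=\sum_{y,a}\omega(y)\mu(a)\log\frac1{\theta(\star\mid y,a)}.
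$$

We have

$$
p|\eta|\le\mathcal L,\qquad\text{and}\qquad\mathcal L\le C'|\eta|\ \text{ if }\mathcal L\le1.\tag{3}
$$

The first bound follows from $\log(1/x)\ge1-x$. For the second, $\mathcal L\le1$ bounds each $\theta(\star\mid y,a)$ away from zero, and each other tactic errs with a fixed positive probability.

**Proposition A.2 (One Iteration).** If $\mathcal L(\theta)<\infty$ and all $Q(i^\star)>0$, the next iterate $\theta'$ satisfies

$$
\mathcal L(\theta)-\mathcal L(\theta')\ \ge\ -\sum_{i=(y,g,z)}\frac{\omega(y)}{Q(i^\star)}\,\eta_i\,\partial_iJ.
$$

*Proof.* Fix $(y,a)$ with $a$ acting as $g$. Put $Q_b=\sum_zR(z\mid y,a,b)Q(y,g,z)$ and $\bar Q=\sum_b\theta(b\mid y,a)Q_b$. The expected count in (1) is $\mu(a)\theta(b\mid y,a)Q_b$, so

$$
\theta'(b\mid y,a)=\theta(b\mid y,a)\,Q_b/\bar Q.\tag{4}
$$

Apply $\log(Q_\star/\bar Q)\ge(Q_\star-\bar Q)/Q_\star$, multiply by $\omega(y)\mu(a)$, and sum. ∎

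The next proposition is the central estimate. Its radius is independent of $N$, although the gradient may be exponentially small in $N$.

**Proposition A.3 (Alignment).** Suppose the task is merge-or-swap, and put $\kappa=2m/p$. There is $r_0>0$ such that the following hold for all $N\ge1$ and all $\eta\ge0$ with $|\eta|\le r_0$.

1. $Q_N(i^\star)\ge N/\kappa$ for every $i$.
2. For all weights $w_i\in[1/\kappa,\kappa]$,
$$
-\sum_iw_i\eta_i\,\partial_iJ_N\ \ge\ c\big(|\eta_U|+Ne^{-CN|\eta|}|\eta_S|\big).
$$
3. If $\eta$ is supported on a single silent error $i$, then $0\le-\partial_iJ_N\le CNe^{-cN\eta_i}$.

*Proof.* **Step 1: splitting the reward.** A matrix commuting with $H$ is constant on the orbits of pairs, so it is symmetric by Proposition A.1. Any two such matrices commute, since $AB=(AB)^\top=BA$. This is Gelfand's argument, and it shows that $\mathbb C^F=\bigoplus_jV_j$ is a sum of inequivalent irreducible representations. Let $V_0$ be the constants, and put $d_j=\dim V_j$.

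The orthogonal projection $E_j$ onto $V_j$ is Hermitian and symmetric, hence real. Its diagonal entries equal $d_j/m$. Thus $v_j(f)=\sqrt{m/d_j}\,E_j1_f$ is a real unit vector. Put $\phi_j(f)=\langle v_j(o),v_j(f)\rangle$. Then $\phi_j\in V_j$ and $1_o=\sum_j(d_j/m)\phi_j$, so

$$
J_N=\sum_j\frac{d_j}mZ_j,\qquad Z_j=\nu T_\eta^N\hat\phi_j.
$$

Write $f\sim_jf'$ if $v_j(f)=v_j(f')$. This equivalence relation is $H$-invariant. We have $\phi_j(f)\le1$, with equality exactly when $f\sim_jo$.

**Step 2: every summand is positive.** The $V_j$-isotypic part of $\mathbb C^{\Omega\times X}$ has the form $V_j\otimes W_j$. By Schur's lemma, $T_\eta$ acts only on $W_j$. On $W_j$ the projection $\Pi$ has rank one, because $V_j$ occurs once in its range.

The perturbation fact gives an analytic eigenvalue $\lambda_j(\eta)$ near 1, while all other eigenvalues on this part have modulus at most $\vartheta$. The isotypic part is closed under complex conjugation, since $E_j$ is real. So $\lambda_j(\eta)$ is real and positive for small real $\eta$.

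On a fixed complex ball, $\lambda_j^{-k}T_\eta^k$ restricted to this part is analytic and bounded uniformly in $k$. Cauchy's estimate gives

$$
\lambda_j^{-k}T_\eta^k=T_0^k+O(|\eta|)\quad\text{uniformly in }k.\tag{5}
$$

Consequently,

$$
Q_N(i^\star)=\sum_j\frac{d_j}m\lambda_j^{N-1}\sum_{n=1}^N\big(\Pr[x_{n-1}=y]+O(|\eta|)\big).
$$

For small $r_0$, each inner sum is at least $pN/2$. Also $\lambda_0\equiv1$, because $T_\eta$ fixes constants. This proves claim 1.

Equation (5) also gives $Z_j=\lambda_j^N(1+O(|\eta|))$. Hence

$$
\Phi_j:=-\log Z_j=N\alpha_j+\beta_{j,N},\qquad\alpha_j=-\log\lambda_j.
$$

The functions $\alpha_j$ and $\beta_{j,N}$ vanish at 0, and are analytic and bounded uniformly in $N$. On a smaller ball, their first and second derivatives are uniformly bounded too. In particular, for small real $\eta$,

$$
Z_0\ge\tfrac12,\qquad Z_j\ge\tfrac12e^{-CN|\eta|}.\tag{6}
$$

**Step 3: errors that a summand does not detect.** For $y,z\in X$, write $y\approx_jz$ if $yuu_0\sim_jzuu_0$ for every word $u$. Since $\xi uu_0\in H$ for every frame $\xi$,

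$$
\xi(f)\approx_j\xi(f')\iff f\sim_jf'.\tag{7}
$$

Let $I_j$ be the set of errors $(y,g,z)$ with $z\not\approx_jyg$. Note that $I_0$ is empty. We claim that

$$
\eta_{I_j}=0\ \Rightarrow\ \alpha_j=0,\qquad\qquad\eta_{I_j\cup U}=0\ \Rightarrow\ \Phi_j=0.\tag{8}
$$

For the first implication, suppose $y\approx_jz$. Run $T_0$ from $(\xi,y)$ and $(\xi,z)$ with the same instructions. Once $u_0$ has been read, the two labels are $\sim_j$-related. So $\psi=\Pi\hat\phi_j$ satisfies $\psi(\xi,y)=\psi(\xi,z)$. If $\eta_{I_j}=0$, it follows that $T_\eta\psi=\psi$, and hence $\lambda_j=1$.

For the second, consider a silent error outside $I_j$ made from a labeled pair. The result has a label, which lies in the same $\sim_j$-class by (7). Hence $Z_j=1$ for small nonnegative $\eta$ with $\eta_{I_j\cup U}=0$. As $Z_j$ is a polynomial, it equals 1 on that whole subspace.

Every silent error belongs to some $I_j$. Indeed, take a frame with $\xi(o)=y$. Then $z=(\xi g)(f)$ for some $f\ne o$. Since $\sum_jd_j\phi_j(f)=0$, some $j$ has $f\not\sim_jo$, and (7) applies.

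**Step 4: errors that it does detect.** For $i=(y,g,z)$,

$$
\partial_i\Phi_j(0)=\sum_{n=1}^N\mathbb E\Big[\mathbb I\{x_{n-1}=y\}\big(1-T_0^{N-n}\hat\phi_j(\xi_{n-1}g,z)\big)\Big].
$$

Every term is nonnegative.

If $i\in I_j$, choose $u$ with $zuu_0\not\sim_jyguu_0$. With a fixed positive probability, an infinite sequence of future instructions begins with $uu_0$. On that event the eventual label is not related to $o$. At every time, the label is therefore absent or unrelated to $o$. So each term is at least a positive constant, and $\partial_i\Phi_j(0)\ge cN$.

If $i\in U$, transitivity of $H$ gives a frame with $\xi(o)=y$ for which $(\xi g,z)$ has no label. The term $n=N$ then gives $\partial_i\Phi_j(0)\ge p$.

**Step 5: combining the bounds.** By (8) and the bounds on second derivatives,

$$
|\partial_i\alpha_j|\le C|\eta_{I_j}|\ \ (i\notin I_j),\qquad|\partial_i\beta_{j,N}|\le C|\eta_{I_j\cup U}|\ \ (i\notin I_j\cup U).
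$$

Put $B_j=N|\eta_{I_j}|+|\eta_{U\setminus I_j}|$. With Step 4, for small $r_0$ we obtain

$$
\partial_i\Phi_j(\eta)\ge\begin{cases}cN&i\in I_j,\\c-CB_j&i\in U\setminus I_j,\\-CB_j&\text{otherwise.}\end{cases}
$$

Therefore $\sum_iw_i\eta_i\partial_i\Phi_j\ge(c/\kappa-C\kappa r_0)B_j$, which is at least $cB_j/(2\kappa)$ after reducing $r_0$.

Now use $-\partial_iJ_N=\sum_j(d_j/m)Z_j\,\partial_i\Phi_j$ and (6). Since $B_0=|\eta_U|$ and $\sum_jB_j\ge N|\eta_S|$, claim 2 follows.

For claim 3, restrict to the axis of a silent error $i$. If $i\notin I_j$, then $Z_j\equiv1$ there by (8). If $i\in I_j$, then $cN\le\partial_i\Phi_j\le CN$, so $Z_j\le e^{-cN\eta_i}$. Summing over $j$ proves the claim. ∎

The last proposition applies to every task.

**Proposition A.4 (Rare Errors).** There are stochastic matrices $K_i$ on $F$, commuting with $H$ and satisfying $K_{i^\star}=I$, with two properties.

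1. Put $G=N\sum_i\pi(y)\eta_i(K_i-I)$. Uniformly for bounded $N|\eta|$,
$$
J_N=\frac{\operatorname{tr}e^G}m+O(1/N),\qquad Q_N(i)=\frac{N\pi(y)}m\operatorname{tr}(K_ie^G)+O(1).
$$
2. For each stochastic matrix $A$ commuting with $H$, there is a tactic $\flat$ that is correct with probability $A(o,o)$ and satisfies $\sum_zR(z\mid y,a,\flat)K_{(y,g,z)}=A$ whenever $a$ acts as $g$.

*Proof.* Identify the range of $\Pi$ with $\mathbb C^F$. By (2), $\Pi D_i\Pi$ acts as $\pi(y)K_i$, where

$$
K_i(f,f')=\frac1{\pi(y)}\sum_{\xi:\,\xi(f)=y}\varpi(\xi)\,\chi_{f'}(\xi g,z).
$$

This matrix is stochastic because $\xi(f)$ has law $\pi$ under $\varpi$. It commutes with $H$ because $\Pi$ and $D_i$ do.

(1) Put $\mathcal E=T_\eta-T_0=O(1/N)$. Since $T_0-I$ annihilates $\Pi$ on both sides,

$$
(T_\eta-I)\Pi_\eta=(\Pi_\eta-\Pi)(T_0-I)(\Pi_\eta-\Pi)+\Pi_\eta\mathcal E\Pi_\eta=\Pi\mathcal E\Pi+O(N^{-2}).
$$

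The operator $\Pi\mathcal E\Pi$ acts as $G/N$. Hence $T_\eta^k=e^{kG/N}\Pi+O(1/N+\vartheta^k)$ for $k\le N$. Substitute this into the definitions of $J_N$ and $Q_N$. Each resulting term is the $(o,o)$ entry of a matrix commuting with $H$, and so equals its trace divided by $m$. Cyclicity of the trace gives the formulas.

(2) Choose a frame $\xi'$ with $\xi'(o)=ya$, and let $\flat$ return $\xi'(f_1)$ with probability $A(o,f_1)$.

Let $z=\xi'(f_1)$ and $\xi(f)=y$. For a word $u$ ending in $u_0$, both $h=\xi gu$ and $h'=\xi'u$ lie in $H$. We have $h^{-1}h'(o)=f$, and the label of $(h,zu)$ is $h^{-1}h'(f_1)$. Thus $K_{(y,g,z)}$ is supported on the $H$-orbit of $(o,f_1)$.

The average of these matrices therefore gives each orbit the same mass in row $o$ as $A$ does. Both matrices are constant on orbits, so they are equal. ∎

### A.3 Proofs of Theorem 4.3(a) and Theorem 4.5

Take $\varepsilon_0=\min\{1,pr_0\}$. Suppose $\mathcal L(\theta)\le\mathcal L(\theta_0)\le\varepsilon_0$. By (3), $|\eta|\le\mathcal L(\theta_0)/p\le r_0$.

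By Proposition A.3(1), the weights $w_i=\bar N\omega(y)/Q(i^\star)$ lie in $[p,\kappa]\subset[1/\kappa,\kappa]$. Apply Proposition A.3(2) with these weights at each length, and average over the curriculum. Proposition A.2 then gives

$$
\mathcal L(\theta)-\mathcal L(\theta')\ge\frac c{\bar N}\Big(|\eta_U|+\mathbb E\big[Ne^{-CN\mathcal L(\theta_0)}\big]|\eta_S|\Big)\ge\frac{c|\eta|}\Lambda\ge\frac{c'}\Lambda\mathcal L(\theta).\tag{9}
$$

Induction proves monotone convergence at the stated rate.

For the lower bound, fix a silent error $i=(y,g,z)$. Take the tabular policy that makes only this error, equally often for all instructions acting as $g$, with $\eta_i=\varepsilon$. Its loss is at most $2\varepsilon$ for small $\varepsilon$, and (4) preserves its form.

Proposition A.3(3) gives $Q(i)\le\bar Q\le Q(i^\star)$. Together with Proposition A.3(1), this yields

$$
\eta_i\ \ge\ \eta_i'\ \ge\ \eta_i\,\frac{Q(i)}{Q(i^\star)}\ \ge\ \eta_i\big(1-Ce^{-cN\eta_i}\big).
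$$

While $\eta_i\ge\varepsilon/2$, each iteration lowers it by at most $C\varepsilon e^{-cN\varepsilon/2}$. ∎

### A.4 Proof of Theorem 4.3(b)

**An oscillating tactic.** By Proposition A.1, some orbit of $H$ on pairs is not symmetric. This forces $m\ge3$. Let $B$ be the indicator matrix of that orbit minus its transpose. Then $B$ is nonzero and antisymmetric, and commutes with $H$. By transitivity, $B\mathbf1=0$.

For a small fixed $\epsilon>0$, put

$$
A=\tfrac12\Big(I+\tfrac1m\mathbf1\mathbf1^\top+\epsilon(B-B^2)\Big).
$$

This is a positive stochastic matrix with $1/2\le A(o,o)<1$. Let $\flat$ be the tactic given by Proposition A.4(2). For the library $\{\star,\flat\}$ we have $G=\sigma(A-I)$.

An eigenvalue $\mathrm i\beta$ of $B$ on $\mathbf1^\perp$ gives the eigenvalue $\frac12(1+\epsilon\beta^2+\mathrm i\epsilon\beta)$ of $A$. Among these, the largest real part is attained only at $\beta=\pm\beta_{\max}\ne0$. Hence

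$$
q(\sigma):=\frac1m\operatorname{tr}e^{\sigma(A-I)}=\frac1m+e^{-c_1\sigma}\big(c_2\cos(c_3\sigma)+o(1)\big)\qquad(\sigma\to\infty),
$$

with $c_1,c_2,c_3>0$. In particular, $q'$ takes both signs at arbitrarily large arguments.

**The update.** Under a two-scale curriculum, $Q=\gamma Q_N+O(1)$. If all non-exact tactics have probability $O(1/N)$, then $\bar Q=Q_\star+O(1)$. For bounded $\sigma$, the value $q(\sigma)\ge e^{-\sigma}$ is bounded away from zero. So Proposition A.4 and (4) give, uniformly,

$$
Q_\flat-Q_\star=\gamma N\pi(y)q'(\sigma)+O(1)\tag{10}
$$

and

$$
\sigma'=\Psi(\sigma)+O(1/N),\qquad\Psi(\sigma)=\sigma\Big(1+\frac{q'(\sigma)}{q(\sigma)}\Big).
$$

Here $\Psi(\sigma)$ is the mean of the distribution on integers $k\ge0$ with weights $\sigma^k\operatorname{tr}(A^k)/k!$. Its variance is $\sigma\Psi'(\sigma)$, so $\Psi$ is nondecreasing.

Without any bound on $\sigma$, we also have $Q_\flat\ge Q_\star/2$, because $\flat$ is correct at least half the time. Hence $\bar Q\le2Q_\flat$, and (4) gives $\sigma'\ge\sigma/2$.

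**The barrier.** Choose a large $\sigma_0$ with $q'(\sigma_0)>0$, and then $\sigma_1\ge2\sigma_0$ with $q'(\sigma_1)<0$. The function $\Psi$ maps $[\sigma_0,\sigma_1]$ into its interior. For large $N$, the true update therefore preserves this interval. If $\sigma>\sigma_1$, then $\sigma'\ge\sigma/2\ge\sigma_0$. Thus $\{\sigma\ge\sigma_0\}$ is forward invariant.

On $[\sigma_0,\sigma_1]$ we have $J_N=q(\sigma)+O(1/N)$. This is within $\zeta$ of $1/m$ when $\sigma_0$ and $N$ are large.

Finally, put $\delta=1-A(o,o)>0$. A rollout has no wrong step with probability

$$
\mathbb E\prod_{n=1}^N\big(1-\delta\,\theta(\flat\mid x_{n-1},a_n)\big).
$$

By the ergodic theorem, with probability $1-o(1)$ the true chain visits every pair $(y,a)$ at least $N\pi(y)\mu(a)/2$ times. The displayed probability is therefore at most $e^{-\delta\sigma_0/2}+o(1)$, which is below $\zeta$ for large $\sigma_0$ and $N$. ∎

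### A.5 Proof of Theorem 4.3(c)

Since $T_\eta$ and $T_0$ are stochastic, $\|T_\eta^k-T_0^k\|\le2k|\eta|$. Hence $Q_N(i^\star)\ge N(p-2N|\eta|)$. For a random word $W_k$ of length $k$,

$$
-\partial_iJ_N(0)=\sum_{n=1}^N\Pr[x_{n-1}=y]\,\Pr[zW_{N-n}\ne ygW_{N-n}].
$$

If $z$ and $yg$ stay distinct forever with positive probability, this sum is at least $cN$. Then $-\partial_iJ_N(\eta)\ge cN-CN^2|\eta|$.

Otherwise they merge almost surely. Put $\mathcal E_i=D_i-D_{i^\star}$. Then $\mathcal E_i\Pi=0$, so $\|\mathcal E_iT_0^k\|\le C\vartheta^k$. The identity

$$
T_\eta^k-T_0^k=\sum_{l<k}T_0^l(T_\eta-T_0)T_\eta^{k-1-l}
$$

gives $\|\mathcal E_i(T_\eta^k-T_0^k)\|\le C|\eta|$. Therefore

$$
|\partial_iJ_N(\eta)-\partial_iJ_N(0)|\le\sum_{n=1}^N\big(C|\eta|+CN|\eta|\vartheta^{N-n}\big)=O(N|\eta|).
$$

The term $n=N$ shows that $-\partial_iJ_N(0)\ge p$.

In both cases, if $N_{\max}|\eta|$ is small enough, then $-\partial_iJ\ge c$ and $0<Q(i^\star)\le\bar N$. Proposition A.2 and (3) give $\mathcal L(\theta')\le(1-c'/\bar N)\mathcal L(\theta)$, and induction completes the proof. ∎

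### A.6 Proof of Theorem 4.4

**(a)** Take the tabular policy with the same state transitions as the policy $\theta(\flat\mid\cdot)=\sigma_0/N$ of Appendix A.4. The values $Q$ depend only on these transitions. By (10), in every row,

$$
\bar Q=Q_\star+(\sigma_0/N)(Q_\flat-Q_\star)>Q_\star.
$$

By (4), every correct step loses probability. These strict inequalities persist on a neighborhood.

**(b)** Here $F=X$, and the frames are the right multiplications. For $v\in X$, let $A_v$ be the permutation matrix with $A_v(f,vf)=1$. An error $(y,g,z)$ has $K_i=A_v$, where $v=z(yg)^{-1}$.

For $v\ne1$, let $\rho_v$ be the sum of $N\pi(y)\eta_i$ over errors of type $v$. As in Appendix A.4, for bounded $\rho$,

$$
\rho_v'=\Psi_v(\rho)+O(1/N),\qquad\Psi_v(\rho)=\rho_v\frac{\operatorname{tr}(A_ve^G)}{\operatorname{tr}e^G},\qquad G=\sum_{v\ne1}\rho_v(A_v-I).
$$

Let $h$ have order $k\ge3$, and consider the axis where $\rho_h=\sigma$ and all other coordinates vanish. There $e^G=\sum_{x\in\mathbb Z_k}q_x(\sigma)A_{h^x}$. With $\alpha=2\pi/k$, Fourier inversion gives

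$$
q_x(\sigma)=\Pr[\mathrm{Poisson}(\sigma)\equiv x]=\frac1k+\frac2ke^{-\sigma(1-\cos\alpha)}\big(\cos(\sigma\sin\alpha-x\alpha)+o(1)\big).
$$

By the intermediate value theorem, there are arbitrarily large $\sigma^*$ with $q_0(\sigma^*)=q_{-1}(\sigma^*)$ and $\sigma^*\sin\alpha\equiv-\alpha/2+o(1)$ modulo $2\pi$. For large such $\sigma^*$, all other $q_x(\sigma^*)$ are strictly smaller than $q_0(\sigma^*)$. The corresponding point $\rho^*$ is fixed by $\Psi$.

Consider the Jacobian of $\Psi$ at $\rho^*$. A row $v\ne h$ has only a diagonal entry. That entry is $q_{-x}/q_0<1$ if $v=h^x$, and 0 if $v\notin\langle h\rangle$. Since $q_x'=q_{x-1}-q_x$, the entry $(h,h)$ equals

$$
1+\sigma^*(q_{-2}-q_0)/q_0<1.
$$

It is nonnegative by the variance argument in Appendix A.4, applied to $A_h$.

The Jacobian is thus triangular, with spectral radius below one. In a suitable norm, $\Psi$ maps a small ball around $\rho^*$ into a strictly smaller concentric ball. For large $N$, the policies with $\rho$ in the open ball form a nonempty, open, forward-invariant set. Their loss is $O(1/N)$. By Proposition A.4, their accuracy is within $\zeta$ of $1/k$ when $\sigma^*$ is large, the ball is small, and $N$ is large. ∎

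### A.7 Proofs of the Corollaries

**Corollary 4.6.** Update (1) is an EM step for the observation $r=1$, so it does not decrease $J$ (Dempster et al., 1977). Each step of a rollout errs with probability at most $|\eta|\le\mathcal L/p$. A union bound and Theorem 4.5 give the remaining claims. ∎

**Corollary 4.7.** Write (9) as $\mathcal L(\theta')\le(1-\tau)\mathcal L(\theta)$, with $\tau=c'/\Lambda\le1$.

Suppose $\mathcal L(\theta)\le\mathcal L(\theta_0)$. In each row, consider the accepted count of $\star$ and the total accepted count. Per rollout, both lie in $[0,N_{\max}]$. By Proposition A.3(1) and the lower bound on $\theta(\star\mid y,a)$, their means are at least a constant times $\bar N$.

The multiplicative Chernoff bound shows that all these empirical means have relative error at most $\tau\varepsilon/3$, except with probability $\delta/T$. The empirical update then has loss at most

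$$
(1-\tau)\mathcal L(\theta)+\tau\varepsilon\le\mathcal L(\theta_0).
$$

Induction and a union bound over the $T$ iterations finish the proof. ∎

**Corollary 4.8.** Let $d(y)$ be the expected number of steps taken from $y$. Then $\mathrm{Adv}(y,a,b)=(Q_b-\bar Q)/d(y)$, and $Q_\star\le d(y)\le\bar N$. Along the natural flow,

$$
\dot{\mathcal L}=\sum_i\frac{\omega(y)}{d(y)}\,\eta_i\,\partial_iJ.
$$

When $\mathcal L\le\varepsilon_0$, the weights $\bar N\omega(y)/d(y)$ lie in $[1/\kappa,\kappa]$. Proposition A.3 and (3) then give $\dot{\mathcal L}\le-c'\mathcal L/\Lambda$.

For the barrier, (10) shows that $Q_\flat>Q_\star$ in every row on a neighborhood of $\{\sigma=\sigma_0\}$. Any flow of the stated kind has $\dot\sigma\ge0$ there, so it cannot cross this level downward. ∎
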